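# Lower Bounds on Interchanging Hyperplanes and the Balls of General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse stereographic projection turns Euclidean balls into hyperspherical caps at the price of one dimension. Combined with John's ellipsoid, it does the same for every norm on $\mathbb R^d$, if radii may be off by a factor of $\sqrt d$. We ask what it costs to reduce this factor to $\alpha$. We construct norms for which every embedding, however discontinuous or expensive, needs $\exp(\Omega(d/\alpha^3))$ dimensions. For each constant $\alpha\ge2$, the worst-case dimension is therefore $2^{\Theta(d)}$. For constant factors, we further give a polynomial-time computable norm that needs $\exp(d^{1/2-o(1)})$ dimensions, and we show that the spectral norm of $n\times n$ matrices needs exactly $n^{\Theta(\log n)}$. Among smooth embeddings of polynomial dimension, the factor $\sqrt d$ is optimal up to a constant. As a consequence, approximate similarity search in general norms cannot be embedded into inner product search of polynomial dimension.

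## 1 Introduction

Many vector indexes and learning algorithms support a single operation, the comparison of an inner product with a threshold. To use them with another distance, one embeds the data so that balls become hyperspherical caps. Thordsen & Schubert (2024) give explicit formulae for such a Cap-Ball-Duality in Euclidean space. They also tilt the pole of the projection to obtain certain ellipsoids, and they suggest chaining embeddings to reach further shapes. This raises the question of how far the approach can go. Does every norm have a low-dimensional embedding in which its balls become caps, at least up to the constant factor in the radius that approximate search tolerates anyway?

Ellipsoids achieve the factor $\sqrt d$ (John, 1948), and Barvinok (2003) obtains smaller factors with polynomials of higher degree. The limits of polynomials are studied by Barvinok & Veomett (2008) and Li (2026). Andoni et al. (2017) rule out a small universal target space for randomized *linear* embeddings. None of this constrains a general feature map, which need not approximate any distance and only has to place each point on the correct side of a hyperplane. For the same reason, bounds on approximating score values, as in Jayaram et al. (2026), do not apply.

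The relevant quantity is the sign rank of a partially specified matrix. Its main tool is the isotropic position of Forster (2002), developed further by Razborov & Sherstov (2010), Alon et al. (2016), and Bun & Juvekar (2026). The spectral bound of Alon et al. needs an expander, but expanders do not embed well into low-dimensional norms (Naor, 2017). Closest to our method are Padaki et al. (2026), who use isotropic position to bound the rank of nonnegative matrices on the cube with prescribed zeros. In our problem only signs are prescribed. To our knowledge, no superpolynomial lower bound was known for any norm once the factor is a large constant.

We prove a rank bound that replaces expansion by a small amount of noise. With it, we show that there are norms that need exponential dimension at every constant factor. We also obtain a stretched exponential bound for an efficiently computable norm and a tight quasi-polynomial bound for the spectral norm. By a separate argument, we determine the trade-off for smooth embeddings up to a factor of $\log\alpha$ in the exponent. For arbitrary embeddings, a gap between the exponents $d/\alpha^3$ and $d/\alpha^2$ remains. We close with the consequences for similarity search and kernel methods.

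## 2 Approximate Hyperspherical Embeddings

We write $\|\cdot\|$ for the norm under study, $B(c,r)$ for its closed balls, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ for operator norms. The closed cap with unit direction $p$ and bias $b\in[-1,1]$ is $C(p,b)=\{y\in\mathcal S_{m-1}\mid\langle y,p\rangle\ge b\}$.

**Definition 1 (Approximate Duality).** Let $X\subseteq\mathbb R^d$ and $\alpha\ge1$. A map $\varphi\colon X\to\mathcal S_{m-1}$ is an *$\alpha$-duality of dimension $m$ at radius $r$* if every $c\in X$ has a cap with
$$B(c,r)\cap X\subseteq\varphi^{-1}(C(p_c,b_c))\subseteq B(c,\alpha r).$$
It is *full* if $X=\mathbb R^d$ and it is an $\alpha$-duality at every radius.

**Definition 2 (Score and Margin).** A pair $(c,x)$ is *near* if $\|c-x\|\le r$ and *far* if $\|c-x\|>\alpha r$. Its *score* is $\langle p_c,\varphi(x)\rangle-b_c$. The duality has *margin* $\gamma$ if near pairs score at least $\gamma$ and far pairs at most $-\gamma$.

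The restriction to spheres is harmless. A feature map $\psi$ with separating affine hyperplanes becomes a duality with one more dimension by normalizing $(\psi,1)$.

On a finite subset of $X$, we can add a small constant to all scores. This gives a matrix of rank at most $m+1$ that has no zero entries, is positive on near pairs, and is negative on far pairs. We call it the *score matrix*.

By John's theorem, a linear map followed by inverse stereographic projection is a full $\sqrt d$-duality of dimension $d+1$. For smaller factors, we restate Barvinok's result.

**Theorem 1 (Polynomial Duality, after Barvinok).** For $2\le\alpha\le\sqrt d$, every norm on $\mathbb R^d$ has a smooth full $\alpha$-duality of dimension at most $\alpha^{44d/\alpha^2}$.

*Proof.* For every odd $k$, Theorem 1.1 of Barvinok (2003) gives a polynomial $P$ of degree $2k$ with
$$P(z)\le\|z\|^{2k}\le\tbinom{d+k-1}{k}P(z).$$
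Take the least odd $k\ge9d/\alpha^2$, so that $k\le 11d/\alpha^2$. The binomial coefficient is at most $(e(1+d/k))^k\le\alpha^{2k}$. Hence $\{x\mid P(x-c)\le r^{2k}\}$ lies between $B(c,r)$ and $B(c,\alpha r)$. This set is the preimage of a hemisphere under the normalized vector of all monomials of degree at most $2k$. There are $\binom{d+2k}{2k}\le\alpha^{4k}$ of them. ∎

## 3 Embedded Hyperspherical Caps and General Norm Balls

Our plan is to find a distribution of near pairs and a distribution of far pairs that no inner product of unit vectors tells apart on average. Scores with the correct signs must then be tiny on both. To turn tiny scores into large dimension, we first need some notation.

**Definition 3 (Couplings and Noise).** Let $\mu$ be the uniform measure on $\{0,1\}^d$ or the standard Gaussian measure on $\mathbb R^d$. A *coupling* is a random pair $(x,y)$ with both marginals equal to $\mu$. Its *operator* $(Av)(x)=\mathbb E[v(y)\mid x]$ is a contraction of $L^2(\mu)$. For $0\le\rho<1$, *$\rho$-noise* flips each bit independently with probability $(1-\rho)/2$. In the Gaussian case, it replaces $x$ by $\rho x+\sqrt{1-\rho^2}\,w$ with an independent $w\sim\mu$.

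The operator of $\rho$-noise is $T_\rho=\sum_j\rho^j\Pi_j$, where $\Pi_j$ projects orthogonally onto the Walsh or Hermite polynomials of degree $j$. Applying noise to the second point of a coupling changes its operator from $A$ to $AT_\rho$. Operators act on vector-valued functions coordinatewise, with the same norm.

A *step kernel* is a function $f(x,y)$ that depends only on the cells of $x$ and $y$ in a finite partition into sets of equal measure. Its rank is the rank of the corresponding matrix.

**Theorem 2 (Rank from Noise).** Let $0<\delta\le1/8$, $\varepsilon>0$, and $I=[1-4\delta,1-2\delta]$. Let $A$ be the operator of a coupling and $f$ a step kernel without zeros. Suppose that for every $\rho\in I$ there is a coupling with operator $B_\rho$ such that

1. $f>0$ with probability at least $1-\varepsilon$ under $B_\rho$,
2. $f<0$ with probability at least $1-\varepsilon$ under $AT_\rho$, and
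3. $\|B_\rho-AT_\rho\|_{\rm op}\le\varepsilon$.

Then $\operatorname{rank}f\ge(4\varepsilon)^{-\delta/2}$.

*Proof.* We may assume $4\varepsilon<1$. Write $f(x,y)=\langle u(x),v(y)\rangle$ in dimension $M=\operatorname{rank}f$. A small perturbation preserves all signs and puts the vectors $v$ of the cells in general position.

Forster (2002) proved that at least $M$ vectors in general position in $\mathbb R^M$, finite in number, can be transformed by an invertible linear map so that their normalizations have second moment matrix $\mathrm{Id}/M$. Apply this map to $v$, apply its inverse transpose to $u$, and normalize both. We obtain unit vectors with $\mathbb E\,vv^T=\mathrm{Id}/M$ such that $g(x,y)=\langle u(x),v(y)\rangle$ has the signs of $f$.

Fix $\rho\in I$. Since $|g|\le 1$, the mean of $g$ under $B_\rho$ is at least $-\varepsilon$ by (1). By (3), its mean under $AT_\rho$ is at least $-2\varepsilon$. Under $AT_\rho$, condition (2) then gives
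$$\mathbb E g^2\le\mathbb E|g|=2\,\mathbb E\max(g,0)-\mathbb E g\le4\varepsilon.$$
With $U=u\otimes u$ and $V=v\otimes v$, the left side equals $F(\rho)$, where
$$F(z)=\sum_j z^j\langle\Pi_jA^*U,\Pi_jV\rangle_{L^2}.$$
By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $1$. So $F$ is holomorphic in the unit disc, continuous on its closure, and bounded by $1$. As $A$ fixes constants, $F(0)=\langle\mathbb EU,\mathbb EV\rangle=1/M$.

It remains to carry the bound $|F|\le4\varepsilon$ from $I$ to $0$. We use the classical two-constants argument; see Borwein et al. (1999) for related estimates. The potential
$$G(z)=\frac1{2\delta}\int_I\ln\left|\frac{1-\rho z}{z-\rho}\right|d\rho$$
is continuous on the closed disc, harmonic off $I$, and zero on the unit circle. It satisfies $G(0)\ge2\delta$. For $z,\rho\in I$ we have $1-\rho z\le8\delta$. The mean of $-\ln|z-\rho|$ over $\rho\in I$ is largest when $z$ is the midpoint, where it equals $1-\ln\delta$. Thus $G\le1+\ln8<4$ on $I$.

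The function $\ln|F|-\frac14\ln(4\varepsilon)\,G$ is therefore subharmonic off $I$, and nonpositive on $I$ and on the circle. The maximum principle at $0$ gives $1/M\le(4\varepsilon)^{\delta/2}$. ∎

We can now prove the main result. It holds even if only the vertices of the cube have to be embedded.

**Theorem 3 (Cap-Ball Lower Bound).** Let $d\ge2$ and $\alpha\ge1$ satisfy $768\,\alpha^2\ln d\le d$. There is a norm on $\mathbb R^d$ for which every $\alpha$-duality on $\{0,1\}^d$ at radius $1$ has dimension $m$ with
$$m+1\ge0.9\exp\left(\frac{d}{24576\,\alpha^3}\right).$$
Whatever its dimension, its margin is at most $15\exp(-d/(768\alpha^2))$.

*Proof.* We draw $\exp(\Theta(d/\alpha^2))$ random groups of $\Theta(d/\alpha)$ coordinates, and let every change within one group have norm at most $1$. A random change of similar size has little overlap with any group, so its norm exceeds $\alpha$. Yet there are enough groups for the two kinds of change to have almost the same operator, and Theorem 2 applies with $\delta=1/(16\alpha)$. The details are in the Appendix. ∎

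Together with Theorem 1, this determines the worst-case dimension as $2^{\Theta(d)}$ for every constant $\alpha\ge2$. It also shows that polynomial dimension for all norms forces $\alpha=\Omega((d/\log d)^{1/3})$.

The norm of Theorem 3 has an exponentially long description. Large dimension is also necessary for norms that are easy to evaluate.

**Theorem 4 (Efficiently Computable Norms).** Fix $\alpha\ge1$. For infinitely many $d$ there is an explicit norm on $\mathbb R^d$, computable in polynomial time, for which every $\alpha$-duality on $\{0,1\}^d$ at radius $2$ has dimension at least $\exp(d^{1/2-o(1)})$.

*Proof.* We replace the random groups by the sharings of the secret $0$ in a recursive version of Shamir's (1979) scheme. Sharings of the secret $1$ have large norm, but functions of few coordinates cannot tell the two apart. Noise suppresses all other functions. The construction is given in the Appendix. ∎

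## 4 Embedded Hyperspherical Caps and Spectral Norm Balls

The norms above were designed to be difficult. Superpolynomial dimension is also needed for a norm in everyday use, the largest singular value of a matrix. Here the lower bound matches the polynomial construction.

**Theorem 5 (Spectral Norm).** Fix $\alpha>1$. The spectral norm on $\mathbb R^{n\times n}$ has a full $\alpha$-duality of dimension $n^{O(1+\log n/\log\alpha)}$. For all sufficiently large $n$, every $\alpha$-duality on $\mathbb R^{n\times n}$, even at a single radius, has dimension at least
$$\exp\left(\frac{c_0\ln^2n}{\alpha^2\ln(2\alpha)}\right),$$
where $c_0>0$ is an absolute constant. The least possible dimension is thus $n^{\Theta(\log n)}$.

*Proof.* For $j=\lceil\ln n/(2\ln\alpha)\rceil$, the polynomial $P(z)=\operatorname{tr}((z^Tz)^j)/n$ satisfies $P(z)\le\|z\|^{2j}\le\alpha^{2j}P(z)$. As in Theorem 1, it gives a duality of dimension at most $(n^2+1)^{2j}$.

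For the lower bound, we multiply a Gaussian matrix by a random rotation. In the near case all rotation angles are small, and in the far case some of them equal $\pi$. The two angle distributions share $\Theta(\log n)$ moments, which makes the operators agree up to $n^{-\Omega(\log n)}$. The computation is in the Appendix. ∎

## 5 Smooth Embeddings

Theorem 3 leaves open whether polynomial dimension can achieve factors between roughly $d^{1/3}$ and $\sqrt d$. A weak regularity assumption settles this. We call an embedding *somewhere smooth* if it is $C^\infty$ on some nonempty open set. No bound on its derivatives is assumed.

**Theorem 6 (Optimality of Ellipsoids).** Let $\alpha\ge1$.

(a) There is a norm on $\mathbb R^d$ for which every somewhere smooth full $\alpha$-duality satisfies
$$264\,d\,(m+1)^3\ge\exp\left(d/(16\alpha^2)\right).$$

(b) If $\alpha\le\sqrt d/(4k)$ for an integer $k\ge1$, there is a norm on $\mathbb R^d$ for which every such duality satisfies
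$$132\,d\,(m+1)^3\ge(\sqrt d/2)^{k+1}.$$

*Proof.* When we shrink the balls around a generic center, the rescaled scores converge along a subsequence to a polynomial. Its derivatives of all orders span at most $m+1$ dimensions. Such polynomials are described by $O(dm^2)$ parameters, too few to approximate all norms. Both steps are carried out in the Appendix. ∎

Part (a) matches Theorem 1 up to a factor $O(\log\alpha)$ in the exponent and a polynomial factor in $d$. Part (b) with $k=\lceil6C\rceil+2$ shows that dimension $d^C$ for all norms forces $\alpha>\sqrt d/(4k)$ when $d$ is large. No smooth embedding of polynomial dimension therefore improves on the worst-case factor of John's ellipsoid and one stereographic projection by more than a constant.

## 6 Relevance to Machine Learning

A common way to reuse an inner product index is to transform data and queries by two different maps (Neyshabur & Srebro, 2015). Such a reduction contains a duality, so our bounds apply to it.

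**Corollary 7 (Inner Product Search).** Take $d$, $\alpha$, and the norm from Theorem 3, and let $u,v\colon\{0,1\}^d\to\mathbb R^m$. Suppose that for every query $c$ and every two-point dataset in $\{0,1\}^d$, each data point $x$ maximizing $\langle u(c),v(x)\rangle$ is an $\alpha$-approximate nearest neighbor of $c$. Then $m+2\ge0.9\exp(d/(24576\alpha^3))$.

*Proof.* If $x$ is near and $x'$ is far from $c$, then $x'$ is not a valid answer for the dataset $\{x,x'\}$. So $x$ has the strictly larger inner product. A threshold at the smallest inner product of a near point separates near from far points, which gives a duality of dimension $m+1$. ∎

In contrast, Andoni et al. (2018) achieve the factor $O(\log d)$ for every norm in the cell-probe model, by recursively partitioning the given dataset. Corollary 7 shows that no fixed preprocessing of polynomial dimension in front of an inner product index can reproduce that guarantee.

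Kernel methods avoid storing the embedded vectors, but they depend on the margin. By Theorem 3, the margin can be forced to be exponentially small at any constant factor, regardless of the dimension.

Theorem 6 covers the chains of tilted stereographic embeddings proposed by Thordsen & Schubert (2024). It also covers neural networks with spherical, sigmoid, or ReLU activations, of any depth and hidden width, since only the output dimension enters the bound.

All of these are worst-case statements about embeddings that are correct on every near and far pair. They do not exclude good recall on a particular dataset.

## 7 Conclusion

We have shown that hyperplanes and balls are not interchangeable at moderate cost for general norms, even approximately. Every constant factor requires exponential dimension in the worst case, and the spectral norm already requires quasi-polynomial dimension. For smooth embeddings of polynomial dimension, one ellipsoid and one inversion are optimal up to a constant. For arbitrary embeddings of polynomial dimension, the best worst-case factor lies between $\Omega((d/\log d)^{1/3})$ and $\sqrt d$, and we leave its exact order open.

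## A Appendix

We use the Chernoff bounds $\Pr[Y\ge2\,\mathbb EY]\le e^{-\mathbb EY/3}$ and $\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}$ for binomial $Y$. A random set has *density* $\tau$ if it contains each coordinate independently with probability $\tau$.

### Proof of Theorem 3

Set
$$\delta=\frac1{16\alpha},\qquad\lambda=\delta^2d,\qquad D=\lceil e^\lambda\rceil,\qquad\varepsilon=5e^{-\lambda/3}.$$
The hypothesis says that $\lambda\ge3\ln d$.

**The groups.** Draw independent sets $S_1,\dots,S_D\subseteq\{1,\dots,d\}$ of density $2\delta$. We claim that, with positive probability, both of the following hold.

- (i) For every set $R$ of coordinates, the empirical distribution of $|S_1\cap R|,\dots,|S_D\cap R|$ is within $\ell_1$-distance $\varepsilon$ of $\mathrm{Bin}(|R|,2\delta)$.
- (ii) A new random set $Z$ of density $2\delta$ satisfies $\max_j|Z\cap S_j|<8\lambda$ with probability at least $1-4e^{-\lambda/3}$.

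For (i), we argue as for random Cayley graphs (Alon & Roichman, 1994). The $\ell_1$-distance is the maximum, over all $\sigma\colon\{0,\dots,d\}\to\{\pm1\}$, of the empirical mean of $\sigma(|S_j\cap R|)$ minus its expectation. By Hoeffding's inequality and a union bound over $R$ and $\sigma$, (i) fails with probability at most
$$2^{2d+1}e^{-D\varepsilon^2/2}\le2^{2d+1}e^{-12d}<1/2.$$

For (ii), when both $Z$ and $S_j$ are random, $|Z\cap S_j|$ is binomial with mean $4\lambda$. Some intersection therefore reaches $8\lambda$ with probability at most $De^{-4\lambda/3}\le2e^{-\lambda/3}$. By Markov's inequality, (ii) fails with probability at most $1/2$. We fix groups satisfying (i) and (ii).

**The norm.** Its unit ball $K$ is the convex hull of the vectors $\pm e_i$ and all vectors in $\{-1,0,1\}^d$ that are supported in a single group.

Let $z\in\{-1,0,1\}^d$ have a support $Z$ with $|Z|\ge\delta d/2$ and $\max_j|Z\cap S_j|<8\lambda$. The convex function $w\mapsto\sum_{i\in Z}|w_i|$ is smaller than $8\lambda$ on all generators of $K$, and hence on $K$. Thus
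$$\|z\|>\frac{\delta d/2}{8\lambda}=\alpha.$$

**Far pairs.** Let $\rho\in I$ and $\tau=(1-\rho)/2\in[\delta,2\delta]$. Under $T_\rho$, the difference $x-y$ is a sign vector on a set $Z$ of density $\tau$. We can couple $Z$ to lie inside a set of density $2\delta$. By (ii) and the Chernoff bound, the pair is far except with probability $4e^{-\lambda/3}+e^{-\delta d/8}\le\varepsilon$.

**Near pairs.** Define $B_\rho$ by choosing $j$ uniformly and flipping each coordinate in $S_j$ independently with probability $\tau/(2\delta)$. The resulting pair is always near.

Both $B_\rho$ and $T_\rho$ are diagonal in the Walsh basis. On the character of $R$, their eigenvalues are
$$\frac1D\sum_j(1-\tau/\delta)^{|S_j\cap R|}\qquad\text{and}\qquad(1-2\tau)^{|R|}=\mathbb E\,(1-\tau/\delta)^{\mathrm{Bin}(|R|,2\delta)}.$$
Since $|1-\tau/\delta|\le1$, property (i) gives $\|B_\rho-T_\rho\|_{\rm op}\le\varepsilon$.

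**Dimension and margin.** Apply Theorem 2 to the score matrix, with $A=\mathrm{Id}$. It yields
$$m+1\ge20^{-\delta/2}e^{\delta\lambda/6}\ge0.9\exp\left(d/(24576\alpha^3)\right).$$

Now suppose that the margin is $\gamma$. The mean score under $B_\rho$ is at least $\gamma$. Under $T_\rho$ it is at most $2\varepsilon$, because no score exceeds $2$. The biases cancel in the difference of the two means, which leaves $\langle p,(B_\rho-T_\rho)\varphi\rangle_{L^2}\le\varepsilon$. Hence $\gamma\le3\varepsilon=15\exp(-d/(768\alpha^2))$. ∎

### Proof of Theorem 4

For an integer $h\ge1$, choose a prime $q\in(3\alpha h^2,6\alpha h^2]$. Set
$$n=q^h,\qquad d=qn,\qquad L=nh^2/q,\qquad\kappa=(h+1)^h.$$

**The words.** For $s\in\mathbb F_q$, we define random words $W_i(s)\in\mathbb F_q^{q^i}$. Let $W_0(s)=s$. For $i\ge1$, draw a uniform polynomial $\pi$ of degree at most $h$ whose coefficient of $t^h$ is $s$. Then concatenate independent blocks $W_{i-1}(\pi(t))$ for $t\in\mathbb F_q$. Two facts follow by induction on $i$.

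First, on any set of fewer than $(h+1)^i$ positions, the distribution of $W_i(s)$ does not depend on $s$. Indeed, at most $h$ blocks contain $(h+1)^{i-1}$ or more of these positions. The values of $\pi$ at these blocks are independent and uniform for every $s$. Given $\pi$, the remaining blocks are independent of them, and their restricted distributions do not depend on $\pi$.

Second, words with different secrets agree in at most a fraction $ih/q$ of the positions. Indeed, their polynomials agree in at most $h$ points, and all other blocks again have different secrets.

**The norm.** We identify a word of level $h$ with its set of $n$ pairs (position, symbol), a subset of $d$ coordinates. The unit ball is the convex hull of the vectors $\pm Le_i$ and all vectors in $\{-1,0,1\}^d$ supported in a word with secret $0$.

The dual norm of a vector $a$ is the larger of $L\max_i|a_i|$ and the largest sum of $|a_i|$ over a word with secret $0$. Dynamic programming finds this sum by trying all $q^{h+1}=d$ polynomials at each node of the recursion tree. So we can optimize over the unit ball in polynomial time. By the equivalence of optimization and separation for rational polytopes (Grötschel et al., 1988), the norm is computable in polynomial time.

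**The couplings.** Let $A_s$ flip the coordinates in a random word $W_h(s)$. Set $\delta=L/(4d)=h^2/(4q^2)$ and $\varepsilon=2e^{-2\delta\kappa}$. By the first fact, $A_0$ and $A_1$ have the same eigenvalue on each Walsh character of degree below $\kappa$. For $\rho\in I$, it follows that
$$\|(A_0-A_1)T_\rho\|_{\rm op}\le2\rho^\kappa\le\varepsilon.$$

The noise flips at most $L$ bits, except with probability $e^{-L/6}$. This is at most $\varepsilon$, because $\kappa\le d/3$. Assume that it flips at most $L$ bits.

Under $A_0T_\rho$, the difference $x-y$ splits into a part inside a word with secret $0$ and at most $L$ further signs. So $\|x-y\|\le2$.

Under $A_1T_\rho$, let $Z$ be the chosen word. By the second fact, $\sum_{i\in Z}|w_i|\le L$ on the unit ball. So $\|x-y\|\ge(n-L)/L=q/h^2-1>2\alpha$.

Theorem 2 with $A=A_1$ and $B_\rho=A_0T_\rho$ gives $m+1\ge0.8\exp(\delta^2\kappa)$. As $h\to\infty$, we have $d=h^{(2+o(1))h}$ and $\delta^2\kappa=h^{(1+o(1))h}$, which proves the claim. ∎

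### Proof of the Lower Bound in Theorem 5

By restricting to a submatrix, we may assume that $n$ is even. By rescaling, we may choose the radius. Set
$$\delta=\frac1{1600\alpha^2},\qquad k=\left\lfloor\frac{\ln n}{2\ln(2e/\delta)}\right\rfloor,\qquad q=k+1,\qquad\varepsilon=n^{-q/3}.$$
Throughout, $n$ is large in terms of $\alpha$.

**The angles.** Let $s_i=i\delta/k$ for $0\le i\le k$. Lagrange interpolation gives weights $L_i$ with $P(1)=\sum_iL_iP(s_i)$ for all polynomials $P$ of degree at most $k$. They satisfy
$$\sum_i|L_i|\le\sum_i\frac{(k/\delta)^k}{i!\,(k-i)!}=\frac{(2k/\delta)^k}{k!}\le(2e/\delta)^k\le\sqrt n.$$
Consider the signed measure with mass $1$ at $1$ and mass $-L_i$ at $s_i$. Its positive and negative parts have the same moments up to order $k$. In particular, they have the same total mass, which is at most $\sqrt n$. Normalize both parts, and map $s$ to the angle $\theta=\pm2\arcsin\sqrt s$ with a fair random sign.

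The negative part gives a distribution $\nu_0$ on which $\sin^2(\theta/2)\le\delta$. The positive part gives a distribution $\nu_1$ with $\Pr[\theta=\pm\pi]\ge n^{-1/2}$. Both are symmetric, and $\cos(l\theta)$ is a polynomial of degree $l$ in $s$. So they give the same mean to every trigonometric polynomial of degree at most $k$.

**The operators.** Split $\mathbb R^n$ into $n/2$ orthogonal planes, uniformly at random. Let $G$ rotate the planes by independent angles drawn from $\nu_a$. On Gaussian matrices $x$, define $(A_av)(x)=\mathbb E\,v(Gx)$ for $a=0,1$.

The Hermite polynomials of degree $j$ correspond isometrically to the symmetric tensors in $(\mathbb R^n\otimes\mathbb R^n)^{\otimes j}$. Substituting $Gx$ for $x$ acts on them as $(G^T\otimes\mathrm{Id})^{\otimes j}$. So both operators preserve degrees, and
$$\|(A_0-A_1)\Pi_j\|_{\rm op}\le\|\mathbb E_0G^{\otimes j}-\mathbb E_1G^{\otimes j}\|_{\rm op}.$$

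We change the angle distribution one plane at a time. In one such step, condition on the planes and on all other angles. Let $\Delta$ be the difference of the two conditional means of $G^{\otimes j}$, and let $H$ be the projection onto the current plane.

For $J\subseteq\{1,\dots,j\}$, let $Q_J$ apply $H$ to the tensor factors in $J$ and $\mathrm{Id}-H$ to the others. These are mutually orthogonal projections that sum to the identity and commute with $G^{\otimes j}$. On the range of $Q_J$, the operator $G^{\otimes j}$ is a trigonometric polynomial of degree at most $|J|$ in the current angle. Thus $\Delta=Q\Delta Q$ for $Q=\sum_{|J|\ge q}Q_J$. Since $\|\Delta\|_{\rm op}\le2$, all unit tensors $\xi,\eta$ satisfy
$$|\langle\xi,(\mathbb E\Delta)\eta\rangle|\le2\,\mathbb E\,|Q\xi||Q\eta|\le2\|\mathbb EQ\|_{\rm op}.$$

In the semidefinite order, $Q$ is at most the sum of the $\binom jq$ projections that apply $H$ to $q$ factors and the identity to the others. For an independent copy $H'$ of $H$, the Frobenius norm gives
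$$\|\mathbb EH^{\otimes q}\|_{\rm op}^2\le\mathbb E(\operatorname{tr}HH')^q\le4^q\,\mathbb E\langle e,e'\rangle^{2q}\le4^q\frac{(2q-1)!!}{n^q}\le(4q/n)^q.$$
Here $e,e'$ are independent uniform unit vectors, and we used that $\operatorname{tr}HH'$ is a sum of four terms distributed as $\langle e,e'\rangle^2$.

We sum over the $n/2$ steps and use $\rho^j\binom jq\le(1-\rho)^{-q}\le(2\delta)^{-q}$. For every $\rho\in I$, this gives
$$\|(A_0-A_1)T_\rho\|_{\rm op}\le\sup_j\,n\rho^j\tbinom jq(4q/n)^{q/2}\le n\left(\frac q{\delta^2n}\right)^{q/2}\le\varepsilon.$$
The last step holds because $q\to\infty$ and $q/\delta^2=n^{o(1)}$.

**The distances.** Under $A_aT_\rho$, we have $y=\rho Gx+\sqrt{1-\rho^2}\,w$. A Gaussian $n\times n$ matrix has spectral norm at most $3\sqrt n$, except with probability $e^{-n/2}$ (Davidson & Szarek, 2001). When $x$ and $w$ both obey this bound,
$$\|(x-y)-(\mathrm{Id}-G)x\|\le3\sqrt n\,(4\delta+\sqrt{8\delta})\le12\sqrt{\delta n}.$$

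For $a=0$, we have $\|\mathrm{Id}-G\|\le2\sqrt\delta$, and so $\|x-y\|\le18\sqrt{\delta n}$.

For $a=1$, some angle equals $\pm\pi$, except with probability $e^{-\sqrt n/2}$. Then there is a unit vector $e$, depending only on $G$, with $e^TG=-e^T$. The Gaussian vector $e^Tx$ has length at least $\sqrt n/2$, except with probability $e^{-\Omega(n)}$. So $\|x-y\|\ge\sqrt n-12\sqrt{\delta n}$.

**Rounding.** Cut each coordinate axis into intervals of equal Gaussian measure, and round every matrix to a fixed point of its product cell. With sufficiently many intervals, rounding moves a Gaussian matrix by at most $\sqrt{\delta n}$, except with probability $e^{-n}$.

Take $r=20\sqrt{\delta n}$. The rounded pair is near for $a=0$. It is far for $a=1$, because
$$\sqrt n-14\sqrt{\delta n}=(40\alpha-14)\sqrt{\delta n}>\alpha r.$$
The exceptional events have total probability $e^{-\Omega(\sqrt n)}\le\varepsilon$. The score matrix of the rounded points is a step kernel, so no measurability of $\varphi$ is needed.

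Theorem 2 with $A=A_1$ and $B_\rho=A_0T_\rho$ gives $m+1\ge4^{-\delta/2}n^{q\delta/6}$. Inserting $q$ and $\delta$ proves the claim. ∎

### Proof of Theorem 6

**The limit polynomial.** Let $\varphi$ be a somewhere smooth full $\alpha$-duality with $m+1\le M$. We show that there is a nonzero polynomial
$$P(z)=\sum_{j<M}\frac1{j!}\,a^T(z_1N_1+\dots+z_dN_d)^jb,\qquad a,b\in\mathbb R^M,\quad N_i\in\mathbb R^{M\times M},\tag{$*$}$$
that is nonnegative for $\|z\|\le1$ and nonpositive for $\|z\|>\alpha$. We use the space of lowest Taylor terms of de Boor & Ron (1990). For analytic functions, its closure under derivatives at generic points appears in Izumi (2015). We include a proof.

Let $V$ be the span of $1$ and the coordinates of $\varphi$, as functions on an open ball $U$ on which $\varphi$ is smooth. Let $W_j(x)$ consist of the functions in $V$ whose derivatives of order less than $j$ vanish at $x$. Matrix rank is lower semicontinuous. After shrinking $U$ and restricting $V$ to it, we may therefore assume that $\dim W_j(x)$ is constant for each $j\le M+1$. Each $W_j$ is then a smooth vector bundle over $U$.

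Let $x\mapsto f_x\in W_j(x)$ be a smooth local section with $j\ge1$, and let $g_x=\partial f_x/\partial x_i\in V$. Differentiating the identity $(\partial^\beta f_x)(x)=0$ gives
$$(\partial^\beta g_x)(x)=-(\partial^\beta\partial_if_x)(x)\qquad\text{for }|\beta|<j.$$
Hence $g_x\in W_{j-1}(x)$. Moreover, the Taylor term of degree $j-1$ of $g_x$ at $x$ is $-\partial_i$ of the Taylor term of degree $j$ of $f_x$.

Since $\dim V\le M$, some $\ell\le M$ has $W_\ell=W_{\ell+1}$. Derivatives of sections of this bundle stay in the bundle, so it is a constant subspace of $V$. Its elements vanish at every point of $U$, and thus $W_\ell=0$.

Fix $x_0\in U$. Let $\mathcal P$ be spanned by the Taylor terms of degree $j$ at $x_0$ of the functions in $W_j(x_0)$, for all $j<\ell$. It has dimension $\dim V$ and consists of polynomials of degree less than $M$. By the identity above, it is closed under every $\partial_i$.

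Choose a basis $f_1,f_2,\dots$ of $V$ adapted to the filtration $W_j(x_0)$, and let $j_t$ be the order of vanishing of $f_t$ at $x_0$. As $r\to0$, the functions $z\mapsto r^{-j_t}f_t(x_0+rz)$ converge pointwise to a basis of $\mathcal P$.

For small $r$, the score of the ball $B(x_0,r)$ is a nonzero element of $V$, since it is negative somewhere on $U$. Expand it in the basis $r^{-j_t}f_t$, and scale its coefficient vector to unit length by a positive factor. Along a subsequence $r\to0$, the coefficients converge. The limit is a nonzero $P\in\mathcal P$ with the claimed signs.

Taylor's formula gives $(*)$. Here $b$ represents $P$, the matrix $N_i$ represents $\partial_i$ on $\mathcal P$, and $a$ represents evaluation at $0$. We pad with zeros if $\dim\mathcal P<M$.

**Counting.** We follow the method of Alon et al. (1985). Let $t_1,\dots,t_N$ be Euclidean unit vectors with $|\langle t_i,t_j\rangle|\le1/(2\alpha)$ for $i\ne j$. For $S\subseteq\{1,\dots,N\}$, let $K_S$ be the convex hull of the Euclidean ball of radius $1/(2\alpha)$ and the vectors $\pm t_i$ with $i\in S$.

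If $i\in S$, then $\frac34t_i$ is interior to $K_S$. If $i\notin S$, then $\frac34t_i$ lies outside $\alpha K_S$, because $\langle t_i,\cdot\rangle\le1/2$ on that set.

Suppose that each of the $2^N$ norms with unit balls $K_S$ has a somewhere smooth full $\alpha$-duality with $m+1\le M$. Let $P_S$ be its limit polynomial. Choose points $z_i$ close to $\frac34t_i$ at which none of these finitely many nonzero polynomials vanishes. Then $P_S(z_i)$ is positive for $i\in S$ and negative otherwise.

The values of $(*)$ at $z_1,\dots,z_N$ are polynomials of degree at most $2M$ in $s=dM^2+2M\le3dM^2$ parameters. We have just shown that they attain all $2^N$ strict sign patterns. By Warren (1968), $N\ge s$ real polynomials of degree at most $\Delta$ in $s$ variables attain at most $(4e\Delta N/s)^s$ strict sign patterns. So either $N<s$, or $2^{N/s}\le8eM\,N/s$. Since $2^t\ge t^2/2$ for $t\ge0$, both cases give
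$$N\le16eMs\le132\,dM^3.$$
Consequently, for at least one of these norms, every somewhere smooth full $\alpha$-duality satisfies $132\,d(m+1)^3\ge N$.

**The vectors.** For (a), take $N=\lfloor\exp(d/(16\alpha^2))\rfloor$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair violates the inner product bound with probability at most $N(N-1)\exp(-d/(8\alpha^2))<1$. Rounding down loses at most a factor of $2$ in $N$.

For (b), choose a prime $q\in[\sqrt d/2,\sqrt d]$, so that $q>k$. Take the normalized indicator vectors of the graphs in $\mathbb F_q^2$ of all polynomials of degree at most $k$. These are $q^{k+1}\ge(\sqrt d/2)^{k+1}$ unit vectors in $\mathbb R^{q^2}\subseteq\mathbb R^d$. Their pairwise inner products lie between $0$ and $k/q\le1/(2\alpha)$. ∎
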